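# When Is a Stable Source the Hardest to Compress under a Strength Constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric $\alpha$-stable source of strength $s$ is known to have rate-distortion function $\log(s/D)$ when the strength of the error is limited to $D<s$. We ask whether this rate suffices for every memoryless source of strength $s$, as it does when $\alpha=2$. We prove that it suffices, and that only the stable source needs all of it, in three cases: for $\alpha=1$ and all $D<s$; for each $0<\alpha<2$ when $D/s$ is below a constant depending on $\alpha$; and for $\alpha$ slightly larger than $1$ when $D\le 2^{-1/\alpha}s$. The first two cases extend to vectors. In contrast, for every $1<\alpha<2$ and every $2^{-1/\alpha}s<D<s$, we construct scalar sources of strength $s$ that need a strictly larger rate. For $0<\alpha<2$, we show that the scalar stable source is a local maximizer of the rate, among sources of the same strength, exactly when $\alpha\le1$ or $D\le2^{-1/\alpha}s$.

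**Index Terms:** Heavy-tailed, alpha-stable, Cauchy, rate-distortion, strength, worst-case source.

## I. Introduction

Ever since Shannon's work on coding with a fidelity criterion [1], the Gaussian rate-distortion function has served two purposes. It solves one compression problem exactly, and it bounds all the others: under a quadratic distortion, no source with the same second moment needs a higher rate [2]. The second fact allows a system to be dimensioned without knowing the law of its input [3], [4].

Heavy-tailed data may have no second moment. Fahs and Abou-Faycal [5] introduced a substitute, the $\alpha$-power or *strength*, under which symmetric $\alpha$-stable (S$\alpha$S) laws maximize entropy. Verdú [6] found the rate-distortion function of a Cauchy source under a constraint on the strength of the error. Ezzeddine, Fahs and Abou-Faycal [7, Theorem 2] then showed that every S$\alpha$S source of strength $s$ has
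$$R(D)=\max\{\log(s/D),0\}.\tag{1}$$
They proposed stable sources as a benchmark for other heavy-tailed sources, whose rate-distortion problem they did not treat. For a general source and $\alpha=1$, they recently studied when the Shannon lower bound is tight and when the optimal reconstruction is discrete [8]. Outage for classes of sources, including stable ones, is considered in [9].

These results raise a question which, to our knowledge, has not been answered: is (1) an upper bound for all sources of strength $s$? The maximum entropy property only compares Shannon lower bounds. The Gaussian proof does not carry over either, since for $\alpha<2$ the strength of a sum of independent variables is not determined by their strengths. Our contributions are the following.

- First, we give a coding theorem for every memoryless source with a finite logarithmic moment.
- Second, we extend (1) to an upper bound over all such sources, with the stable source as the only case of equality. This holds at all distortions when $\alpha=1$, and at small distortions for every $0<\alpha<2$, in any dimension.
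- Third, we show that the scalar bound fails whenever $1<\alpha<2$ and $2^{-1/\alpha}s<D<s$. For $\alpha$ slightly larger than $1$, it holds at all smaller distortions.
- Finally, we determine for all $0<\alpha<2$ and $D<s$ whether the scalar stable source is a local maximizer of the rate.

We use the classical dual form of the rate-distortion function [2], [10]. The Cauchy case also uses a self-decomposability theorem of Halgreen [11]. Self-decomposability was linked to the tightness of the Shannon lower bound in [12], and our treatment of the equality case parallels the Fourier argument of [8].

Section II recalls stable laws and the strength. Section III states the results, and Section IV concludes. Proofs are given in the appendices.

***Notations:*** Logarithms are natural, $\hat u(t)=\int e^{it\cdot x}u(x)\,dx$, and $*$ is convolution. For a function $u$ on $\mathbb R^d$, the subscript $D$ denotes the dilation $u_D(x)=D^{-d}u(x/D)$. The mass of a positive measure $Q$ is $|Q|$, and $Q^\pm$ are the positive and negative parts of a signed one. Constants $C,c>0$ may change from line to line.

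## II. Preliminaries

### A. Stable Distributions

Let $0<\alpha<2$. The reference S$\alpha$S vector $Z\in\mathbb R^d$ has density $f$, with $\hat f(t)=e^{-\|t\|^\alpha/\alpha}$, and differential entropy $h$. We write $p_t$ for the density of $t^{1/\alpha}Z$, and $p_0$ for the unit mass at $0$. Thus $p_t*p_{t'}=p_{t+t'}$ and $f_D=p_{D^\alpha}$.

### B. The Strength

Define
$$\rho(x)=-\log f(x)-h,$$
so that $\mathsf E\rho(Z)=0$ and $\rho(0)<0$.

**Definition 1** ([5]). The strength of $U$ is $s_\alpha(U)=\inf\{s>0:\mathsf E\rho(U/s)\le0\}$.

A *source* is an IID sequence whose generic symbol $X$ satisfies $\mathsf E\log(1+\|X\|)<\infty$ and is not almost surely zero. For such an $X$, the map $D\mapsto\mathsf E\rho(X/D)$ is continuous and strictly decreasing, and it vanishes at $s_\alpha(X)\in(0,\infty)$. No density or symmetry is assumed.

## III. The Rate-Distortion Function for General Sources

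### A. The Rate-Distortion Problem

We use the setup of [7]. An $(n,M,D)$-code maps $X^n$ to one of $M$ sequences $\hat X^n$, subject to $\frac1n\sum_js_\alpha(X_j-\hat X_j)\le D$. With $M^*(n,D)$ the least such $M$, let
$$R_X(D)=\limsup_{n\to\infty}\frac1n\log M^*(n,D),\qquad \phi_X(D)=\inf_{s_\alpha(X-Y)\le D}I(X;Y).$$
Both functions vanish for $D\ge s_\alpha(X)$.

**Theorem 1** (Coding theorem). *For every source in $\mathbb R^d$, $R_X$ is the largest convex function on $(0,\infty)$ that lies below $\phi_X$.*

**Remark 1.** The Shannon lower bound $\phi_X(D)\ge h(X)-h-d\log D$ is convex in $D$. It is attained when $X\overset d=Y+DZ$ with $Y$ independent of $Z$, and it then equals $R_X(D)$. In particular $R_{sZ}(D)=d\log(s/D)$ for $D<s$, which is (1) when $d=1$.

### B. The Worst-Case Source

In this subsection $d=1$ and $0<D<s$.

**Theorem 2** (Extension to all sources). *There are constants $c_\alpha\in(0,1)$ and $\alpha_1\in(1,2)$ such that every source of strength $s$ satisfies*
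$$R_X(D)\le\log\frac sD,\quad\text{with equality if and only if }X\overset d=sZ,\tag{2}$$
*in each of the following cases:*

*(a) $\alpha=1$;*

*(b) $0<\alpha<2$ and $D\le c_\alpha s$;*

*(c) $1<\alpha<\alpha_1$ and $D\le2^{-1/\alpha}s$.*

**Theorem 3** (Sources harder than the stable one). *Let $1<\alpha<2$, $2^{-1/\alpha}s<D<s$ and $\epsilon>0$. There is a symmetric source of strength $s$, whose density divided by that of $sZ$ lies in $[1-\epsilon,1+\epsilon]$, such that $R_X(D)>\log(s/D)$.*

**Theorem 4** (Local optimality). *Let $0<\alpha<2$, and suppose that $\alpha\le1$ or $D\le2^{-1/\alpha}s$. The law of $sZ$ has a neighborhood, in the topology of weak convergence, in which every source of strength $s$ satisfies (2).*

Theorems 3 and 4 are complementary, so they settle the local question for all $\alpha$ and $D$. Theorems 2(c) and 3 settle the global question for $1<\alpha<\alpha_1$. The range of $D/s$ on which (2) holds for all sources therefore drops from $(0,1)$ to about $(0,\frac12]$ as soon as $\alpha$ exceeds $1$.

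**Remark 2.** The condition $D\le2^{-1/\alpha}s$ says that $sZ$ contains *two* independent copies of $DZ$ as summands. One copy plays the role of the error. The other is used to compensate for a change in the Lagrange multiplier. Without the second copy, and when $\alpha>1$, the complex zeros of $f$ obstruct this compensation.

### C. Extension to Vectors

**Theorem 5.** *Let $X$ be a source in $\mathbb R^d$ of strength $s$, and let $0<D<s$. Suppose that $\alpha=1$, or that $D\le c_{\alpha,d}\,s$ for a suitable constant $c_{\alpha,d}>0$. Then $R_X(D)\le d\log(s/D)$, with equality if and only if $X\overset d=sZ$.*

Rates here are per vector. The formula in Theorem 3 of the arXiv version of [7] has no factor $d$ and must be read per component.

## IV. Conclusion

The stable rate (1) is the worst-case rate over all scalar sources of a given strength when $\alpha=1$, and at small distortions for every $\alpha$. For $1<\alpha<2$ it is exceeded as soon as $2^{-1/\alpha}s<D<s$. We have not computed $c_\alpha$ or $\alpha_1$. Two ranges remain in which we prove (2) only locally: $\alpha<1$ with $D>c_\alpha s$, and $\alpha_1\le\alpha<2$ with $c_\alpha s<D\le2^{-1/\alpha}s$.

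## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.

[2] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[3] D. J. Sakrison, "The rate distortion function for a class of sources," *Inform. Control*, vol. 15, 1969.

[4] A. Lapidoth, "On the role of mismatch in rate distortion theory," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[5] J. Fahs and I. Abou-Faycal, "Information measures, inequalities and performance bounds for parameter estimation in impulsive noise environments," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] S. Verdú, "The Cauchy distribution in information theory," *Entropy*, vol. 25, art. 346, 2023.

[7] K. Ezzeddine, J. Fahs and I. Abou-Faycal, "A framework for lossy compression of heavy-tailed sources," *IEEE Trans. Commun.*, vol. 74, 2026; arXiv:2411.08549.

[8] K. Ezzeddine, J. Fahs and I. Abou-Faycal, "On the optimal reconstruction alphabet in the rate-distortion problem for a Cauchy fidelity," arXiv:2612.26955.

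[9] D. Park, I. Abou-Faycal and R. Tajeddine, "Distortion-rate outage probability for non-ergodic classes of sources," arXiv:2610.32549.

[10] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[11] C. Halgreen, "Self-decomposability of the generalized inverse Gaussian and hyperbolic distributions," *Z. Wahrsch. Verw. Gebiete*, vol. 47, 1979.

[12] A. Dytso, R. Bustin, H. V. Poor and S. Shamai, "On lossy compression of generalized Gaussian sources," 2018.

[13] R. M. Blumenthal and R. K. Getoor, "Some theorems on stable processes," *Trans. Amer. Math. Soc.*, vol. 95, 1960.

[14] V. M. Zolotarev, *One-Dimensional Stable Distributions*. AMS, 1986.

[15] W. Rudin, *Fourier Analysis on Groups*. Interscience, 1962.

[16] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2024.

## Appendix A. Some Properties of Stable Distributions

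**P1.** The density $f$ is smooth, radial and strictly decreasing in $\|x\|$, and $f(x)\asymp(1+\|x\|)^{-d-\alpha}$ [13]. Since $\nabla f(x)$ equals $-2\pi x$ times the reference density of dimension $d+2$ at radius $\|x\|$, we have $\|\nabla\rho(x)\|\le L/(1+\|x\|)$ for some $L$. Consequently
$$p_t(x-y)\ge t^{L/\alpha}e^{-L\|y\|}f(x),\qquad0<t\le1.\tag{3}$$
With $V=\mathsf E\rho(Z)^2>0$, we also have, as $\delta\to0$,
$$\Lambda(\delta):=\mathsf Ee^{-\delta\rho(Z)}=1+V\delta^2/2+O(|\delta|^3).$$

**P2.** Let $d=1$ and $1\le\alpha<2$. Uniformly in $\alpha$ and in $|\arg z|\le\pi/8$,
$$f(z)=\pi^{-1}\Gamma(\alpha)\sin(\pi\alpha/2)\,z^{-1-\alpha}+O(|z|^{-1-2\alpha}).\tag{4}$$
To see this, write $2\pi f(z)=\sum_\pm\int_0^\infty e^{\pm izt-t^\alpha/\alpha}dt$, rotate the paths to $\arg t=\pm\pi/4$, and use $|e^{-u}-1+u|\le|u|^2/2$ for $\operatorname{Re}u\ge0$. The functions $f$ and $f'$ are jointly continuous in $(\alpha,x)$. Together with (4) and Cauchy's estimate, this makes the constants in P1 uniform over $\alpha\in[1,3/2]$.

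**P3** (Wiener's theorems [15]). Let $g\in L^1$ with $\hat g$ nowhere zero. Every integrable function with compactly supported Fourier transform equals $q*g$ for some $q\in L^1$. A bounded function $u$ with $u*g=0$ vanishes almost everywhere.

## Appendix B. Dual Bounds

By scaling, we take $s=1$ throughout, so that $\mathsf E\rho(X)=0$. Put
$$\tau=D^\alpha,\qquad k=\rho f,\qquad g_\lambda=fe^{-(\lambda-1)\rho}=e^{-h-\lambda\rho}.$$
For $\lambda\ge0$ define
$$F(\lambda)=d\log D+\inf\Big\{I(X;Y)+\lambda\,\mathsf E\rho\Big(\frac{X-Y}D\Big)\Big\},$$
where the infimum is over the channels for which both terms are finite. The function $F$ is finite and concave, and $F(0)=d\log D$.

Quantizing finely on a large ball, and to $0$ outside it, gives a finite-valued $Y$ with $\mathsf E\rho((X-Y)/D)<0$. Hence $\phi_X(D)<\infty$, and Lagrange duality gives
$$\phi_X(D)=d\log\frac1D+\max_{\lambda\ge0}F(\lambda).\tag{5}$$

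**Lemma 1.** *Let $\lambda,D>0$.*

*(i) For every nonzero finite measure $Q$,*
$$F(\lambda)\le\log|Q|-h-\mathsf E\log(Q*g_{\lambda,D})(X).$$
*In particular, if $Q*g_{\lambda,D}\ge g_\mu$ for some $\mu$, then $F(\lambda)\le\log|Q|$.*

*(ii) For every $u>0$ with $\mathsf E|\log u(X)|<\infty$,*
$$F(\lambda)\ge\mathsf E\log u(X)-h-\log\sup_y\mathsf E\big[u(X)g_{\lambda,D}(X-y)\big].$$

*(iii) Suppose that $g_\lambda\in L^1$, that $\hat g_\lambda$ has no zero, and that $Q*g_{\lambda,D}=g_\lambda$ for a probability measure $Q$ having a component with positive density. Then $F(\lambda)\le0$, and equality forces $\lambda=1$ and $X\overset d=Z$.*

*Proof.* Note that $\log g_{\lambda,D}(x)=-d\log D-h-\lambda\rho(x/D)$.

(i) Use the channel $P(dy|x)\propto g_{\lambda,D}(x-y)Q(dy)$, and bound $I(X;Y)$ by its average relative entropy with respect to $Q/|Q|$. The last claim follows from $\mathsf E\log g_\mu(X)=-h$.

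(ii) Apply the Donsker–Varadhan lower bound on $I(X;Y)$ to the function $\log[u(x)g_{\lambda,D}(x-y)]$.

(iii) The inequality follows from (i). If $F(\lambda)=0$, then $Q$ minimizes the bound in (i) over probability measures. Let $\nu(dx)=P_X(dx)/g_\lambda(x)$. Differentiating in the direction of a unit mass at $y$ gives $\nu*g_{\lambda,D}(y)\le1$. The $Q$-average of the left side is $1$, so equality holds almost everywhere.

Let $\varphi$ be continuous with compact support. Then $\nu*\varphi$ is bounded, because $|\varphi|\le Cg_{\lambda,D}$, and $(\nu*\varphi)*g_{\lambda,D}=\int\varphi$. By P3, $\nu*\varphi=\int\varphi/\int g_\lambda$. So $\nu$ is a multiple of Lebesgue measure, and $X$ has a density proportional to $g_\lambda$. The mean of $\rho$ under this density is strictly decreasing in $\lambda$ and vanishes at $\lambda=1$. Since $\mathsf E\rho(X)=0$, we get $\lambda=1$. ∎

Let $D<1$. Part (iii) always applies to $\lambda=1$, with $Q=p_{1-\tau}$. In view of (5), Theorem 1 and Remark 1, **to prove (2) or its vector form it suffices to show that $F(\lambda)<0$ for every positive $\lambda\ne1$.**

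We call $\lambda$ *covered* if $Q*g_{\lambda,D}\ge g_\mu$ for some $\mu$ and some measure $Q$ with $|Q|<1$. In that case $F(\lambda)\le\log|Q|<0$ for every source of strength $1$.

For the next two lemmas let $d=1$. Set $e^\sharp(y)=\sup_{|x-y|\le1}|e(x)|$, and let $W$ be the space of continuous functions $e$ with $\|e\|_W:=\int e^\sharp<\infty$. Then $\|e\|_1\le\|e\|_W$ and $\|q*e\|_W\le\|q\|_1\|e\|_W$, and translations act continuously on $W$.

**Lemma 2.** *(i) If $g\in W$ and $\hat g$ has no zero, then $\{q*g:q\in L^1\}$ is dense in $W$.*

*(ii) Let $Q$ be a finite signed measure and $e=Q*g_{\lambda,D}-g_\mu$. Then $\lambda$ is covered if*
$$Q(\mathbb R)+|Q^-|+\frac{\|e\|_W}{\int_{-1}^1g_\lambda}<1.\tag{6}$$

*Proof.* (i) Convolutions of an element of $W$ with Fejér kernels converge to it in $W$. By P3, they have the required form.

(ii) Since $D<1$, we have $e^\sharp*g_{\lambda,D}\ge|e|\int_{-1}^1g_\lambda$. Use the measure $Q^++e^\sharp dx/\int_{-1}^1g_\lambda$. ∎

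**Lemma 3.** *Let $q_0=p_{1-\tau}$. Suppose that some $q_1\in L^1$ satisfies*
$$q_1*f_D=q_0*k_D,\qquad\int q_1^2/q_0<\infty.\tag{7}$$
*Then every $\lambda\ne1$ sufficiently close to $1$ is covered.*

*Proof.* Since $\int k=0$, we have $\int q_1=0$. The function
$$e_0=q_1*k_D-\tfrac12q_0*(\rho^2f)_D$$
belongs to $W$ and has integral $-V/2$. Given $\epsilon>0$, Lemma 2(i) provides $q_2\in L^1$ with $\|q_2*f_D-e_0\|_W<\epsilon$. Thus $\int q_2<-V/2+\epsilon$.

Let $q=q_0+\delta q_1+\delta^2q_2$. In $W$ we have $g_{1+\delta}=f-\delta k+\frac12\delta^2\rho^2f+O(|\delta|^3)$, so (7) gives
$$q*g_{1+\delta,D}-f=\delta^2(q_2*f_D-e_0)+O(|\delta|^3).$$
Splitting $q_0$ into two halves and using dominated convergence,
$$\int q^-\le2\delta^2\int_{2|\delta q_1|>q_0}\frac{q_1^2}{q_0}+\delta^2\int_{2\delta^2|q_2|>q_0}|q_2|=o(\delta^2).\tag{8}$$
With $\mu=1$, the left side of (6) is therefore at most $1-(V/2-C\epsilon)\delta^2+o(\delta^2)$, where $C$ does not depend on $\epsilon$. Take $\epsilon<V/(2C)$. ∎

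When $\tau\le1/2$, condition (7) holds with $q_1=p_{1-2\tau}*k_D$. Indeed, $q_1/q_0$ is then the conditional mean of $\rho(Z)$ given the sum of $DZ$ and an independent variable of law $p_{1-2\tau}$. Jensen's inequality gives
$$\int|q_1|^r/q_0^{r-1}\le\mathsf E|\rho(Z)|^r,\qquad r\ge1.\tag{9}$$

## Appendix C. Proofs of Theorems 1–5

### A. Proof of Theorem 1

Let $\bar\phi$ be the largest convex minorant of $\phi_X$. It is finite and non-increasing, and hence continuous. For a code with error strengths $D_j$, and any $\epsilon>0$,
$$\log M\ge\sum_jI(X_j;\hat X_j)\ge\sum_j\phi_X(D_j+\epsilon)\ge n\bar\phi(D+\epsilon).$$
This proves the converse.

For achievability, we may assume that $X$ is not constant. Let $R>\phi_X(D)$ and $D'>D$. Some channel has $I(X;Y)<R$ and $\mathsf E\rho((X-Y)/D')<0$. The distortion $\rho((x-y)/D')$ is bounded below and has finite mean at $y=0$. So Shannon's theorem [16, Theorem 25.1] gives $\epsilon>0$ and, for all large $m$, a codebook of length $m$ and size at most $e^{mR}$ with mean distortion per symbol at most $-\epsilon$.

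Take $m$ prime, and add to the codebook the zero word and all cyclic shifts of its words. The $m$ shifts of a non-constant block are distinct. On such blocks, minimum-distortion encoding can therefore be made to commute with shifts, by encoding the lexicographically least shift and shifting back. Map constant blocks to the zero word. Their probability tends to $0$, so the mean distortion stays negative for large $m$.

All $m$ errors now have the same law, so each has strength at most $D'$. The rate is $R+o(1)$. Time-sharing such block codes, with the boundedly many leftover symbols reproduced by $0$, gives $R_X(D)\le\bar\phi(D'')$ for every $D''<D$. Continuity of $\bar\phi$ completes the proof. ∎

### B. Proof of Theorems 2 and 5

We prove (a) and (b) in dimension $d$, which also proves Theorem 5.

**Part (a).** Here $g_\lambda\propto(1+\|x\|^2)^{-\lambda(d+1)/2}$. If $\lambda\le d/(d+1)$, then for every $x$
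$$g_{\lambda,D}(x)/g_\lambda(x)>D^{\lambda(d+1)-d}\ge1.\tag{10}$$
Lemma 1(i) with $Q=p_0$ gives $F(\lambda)<0$.

If $\lambda>d/(d+1)$, then $g_\lambda$ is proportional to the Student density of $\sqrt A\,N$, where $N$ is a standard Gaussian vector and $A$ is an independent inverse gamma variable. In particular $\hat g_\lambda>0$.

Inverse gamma laws are self-decomposable [11]: for each $D<1$ we have $A\overset d=D^2A+B$, with $B\ge0$ independent of $A$. Conditioning on $A$ and $B$ shows that the law $Q$ of $\sqrt B\,N$ satisfies $Q*g_{\lambda,D}=g_\lambda$. Since $B$ is not almost surely zero, $Q$ has a component with positive density. Lemma 1(iii) gives $F(\lambda)<0$ for $\lambda\ne1$.

**Part (b).** Write $\lambda=1+\delta$. Choose $\delta_0\in(0,1)$ such that
$$1+V\delta^2/3\le\Lambda(\delta)\le1+2V\delta^2/3\qquad\text{for }|\delta|\le\delta_0.$$

First let $0<|\delta|\le\delta_0$ and $\tau<1/2$. Take $Q=p_{1-2\tau}*g_{1-\delta,D}$, whose mass is $\Lambda(-\delta)$. Let $Z'$ be an independent copy of $Z$. By the symmetry between $Z$ and $Z'$, and then by (3),
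$$Q*g_{1+\delta,D}(x)=\mathsf E\Big[p_{1-2\tau}(x-DZ-DZ')\cosh\big(\delta\rho(Z)-\delta\rho(Z')\big)\Big]\ge(1+V_D\delta^2)f(x),$$
where
$$V_D=\tfrac12(1-2\tau)^{L/\alpha}\,\mathsf E\Big[e^{-LD\|Z+Z'\|}\big(\rho(Z)-\rho(Z')\big)^2\Big].$$
As $D\to0$, $V_D\to V$. Once $V_D>2V/3$, the measure $Q/(1+V_D\delta^2)$ shows that $\lambda$ is covered.

For the other values of $\delta$, (3) gives
$$f*g_{1+\delta,D}\ge\Lambda_D(\delta)f,\qquad\Lambda_D(\delta)=\mathsf Ee^{-LD\|Z\|-\delta\rho(Z)}.$$
The function $\Lambda_D$ is convex and $\Lambda_D(0)<1$. For small $D$ we have $\Lambda_D(\pm\delta_0)>1$, by monotone convergence. Hence $\Lambda_D(\delta)>1$ whenever $|\delta|\ge\delta_0$, and these $\lambda$ are covered too.

**Part (c).** By P2, the proof of (b) works with a single constant $c_*>0$ for all $\alpha\in[1,3/2]$. Moreover, $\rho$ is uniformly negative near $0$, so $\Lambda_D(\delta)\to\infty$ as $\delta\to\infty$, uniformly in these $\alpha$ and in $D<1$. Thus all $\lambda$ above a fixed bound are covered.

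If (c) were false, there would be sequences $\alpha_n\downarrow1$, $D_n\in[c_*,2^{-1/\alpha_n}]$ and uncovered $\lambda_n\ne1$ with $D_n\to D\le1/2$ and $\lambda_n\to\lambda<\infty$. We show that $\lambda_n$ is covered for large $n$.

*Case $\lambda=1$.* Follow the proof of Lemma 3 with $q_1=p_{1-2\tau}*k_D$ and $\delta=\lambda_n-1$, choosing $q_2$ once, for the limiting parameters. By P2 and dominated convergence, $f_D$, $k_D$ and $(\rho^2f)_D$ converge in $W$ along the sequence, and the $O(|\delta|^3)$ terms are uniform. Also $q_0$ and $q_1$ converge in $L^1$. Hence $\|q_2*f_D-e_0\|_W<\epsilon$ for large $n$.

The first term in (8) is $O(|\delta|^3)$, by (9) with $r=3$. The second is $o(\delta^2)$, since $q_0$ converges pointwise to a positive function. So (6) holds for large $n$.

*Case $\lambda\le1/2$.* Consider the ratio
$$g_{\lambda,D}/g_{\lambda+\eta}=(g_{\lambda,D}/g_\lambda)\,e^{\eta\rho}.$$
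At $\alpha=1$, the first factor exceeds $1$ by (10), and $\{\rho\le0\}$ is compact. So we can fix $\eta>0$ for which the ratio exceeds $1$ everywhere.

Along the sequence, the ratio converges locally uniformly. It also tends to infinity as $|x|\to\infty$, uniformly in $n$, because the first factor is at least $D_n^{L\lambda_n-1}$. Its infimum therefore exceeds $1$ for large $n$, and a multiple of $p_0$ covers $\lambda_n$.

*Case $\lambda>1/2$, $\lambda\ne1$.* At $\alpha=1$, take $Q$ from part (a), and let $\beta=\int\rho g_\lambda$, which is nonzero. By Lemma 2(i), choose $q\in L^1$ with $\|q*g_{\lambda,D}-\rho g_\lambda\|_W<\epsilon$. As $\eta\to0$:

- the signed measure $Q-\eta q\,dx$ has total mass $1-\eta(\beta+O(\epsilon))/\int g_\lambda$;
- its negative part has mass $o(\eta)$, because $Q$ has a component with positive density;
- its convolution with $g_{\lambda,D}$ is within $\epsilon|\eta|+O(\eta^2)$ of $g_{\lambda+\eta}$ in $W$.

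So (6) holds with $\mu=\lambda+\eta>1/2$, provided that $\epsilon$ is small and $\eta$ is small with the sign of $\beta$. Keep this signed measure and $\mu$ fixed. By P2, $g_{\lambda,D}$ and $g_\mu$ converge in $W$ along the sequence, so (6) persists for large $n$. ∎

### C. Proof of Theorem 3

We perturb $f$ by two cosines. Their frequencies are chosen so that the strength is unchanged and, for a suitable $\lambda$, convolution with $g_{\lambda,D}$ annihilates them.

**Step 1: $\hat k$ oscillates.** We claim that there are $b>0$, an integer $m\ge1$ and a nonzero real trigonometric polynomial $T(t)=\sum_jc_je^{ix_jt}$, with all $x_j$ real and nonzero, such that
$$\hat k(t)=t^{-m-1}e^{-bt}\big(T(t)+O(1/t)\big),\qquad t\to\infty.\tag{11}$$

Since $\alpha>1$, the Fourier integral makes $f$ an even entire function of finite order, positive on both axes. It has a zero. Otherwise Hadamard's theorem would make it the exponential of a polynomial, contradicting (4). By (4), each horizontal strip of finite width contains only finitely many zeros.

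Let $z_j=x_j+ib$ be the zeros with the least positive imaginary part, and let $m_j$ be their multiplicities. Choose $b'>b$ such that no other zero has imaginary part in $(0,b']$. The function $k=-(\log f+h)f$ extends analytically to the strip $0\le\operatorname{Im}z\le b'$, slit along the segments $[z_j,x_j+ib']$. It is $O(|z|^{-2})$ there, and its jump across the $j$th slit is $\pm2\pi im_jf$. Shifting the contour gives
$$\hat k(t)=\pm2\pi\sum_jm_je^{itz_j}\int_0^{b'-b}f(z_j+iv)e^{-tv}dv+O(e^{-b't}).$$
The $j$th integral equals $i^{m_j}f^{(m_j)}(z_j)\,t^{-m_j-1}(1+O(1/t))$. This gives (11) with $m=\min_jm_j$. Finally, $T$ is real because $\operatorname{Im}T$ is almost periodic and tends to $0$.

**Step 2: choice of the frequencies.** Since $T$ is nonzero, analytic and of mean zero, it has a first sign change $t_*>0$. Pick $t_1,t_2$ close to $t_*$, on opposite sides of it, such that $T(t_1)>0>T(t_2)$ and such that $Dt_1,Dt_2\in(0,t_*)$ are not zeros of $T$. Then $T(Dt_1)$ and $T(Dt_2)$ have a common sign $\sigma$.

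By Dirichlet's approximation theorem, we can let $\omega\to\infty$ along a sequence on which all the numbers $e^{ix_j\omega}$ and $e^{iDx_j\omega}$ tend to $1$. Let $J$ be the closed interval with endpoints $\omega+t_1$ and $\omega+t_2$. For large $\omega$, (11) gives
$$\hat k(\omega+t_1)>0>\hat k(\omega+t_2),\qquad\sigma\hat k(Dt)\ge e^{-C\omega}\ \text{ at both endpoints of }J.$$

By assumption $\tau>1/2$. Fix $\tau'\in(1/2,\tau)$, and put $\Omega=\omega^\alpha/\alpha$ and $\varepsilon=e^{-\tau'\Omega}$. On $J$ we have $\hat f(Dt)=e^{-(\tau+o(1))\Omega}$. Since $\omega=o(\Omega)$,
$$\varepsilon^2\ll\hat f(Dt)\ll\varepsilon e^{-C\omega}.\tag{12}$$

For $t\in J$ and $0\le\eta\le\varepsilon$, consider the real function
$$G(t,\eta)=\hat g_{1+\sigma\eta}(Dt)=\hat f(Dt)-\eta\,\sigma\hat k(Dt)+O(\eta^2),$$
for which $|\partial_\eta^2G|\le C$. By (12),
$$\partial_\eta(G/\eta)=\eta^{-2}\big(-\hat f(Dt)+O(\eta^2)\big)<0,$$
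so $G/\eta$ decreases strictly from $+\infty$. Let $\eta(t)$ be its zero in $(0,\varepsilon]$, with $\eta(t)=\varepsilon$ if there is none. The function $\eta(\cdot)$ is continuous. At the endpoints of $J$, (12) gives $G(t,\varepsilon)<0$, and so $\eta(t)<\varepsilon$ there.

Let $J_\pm=\{t\in J:\pm\hat k(t)\ge0\}$. The closed interval between $\eta(\omega+t_1)$ and $\eta(\omega+t_2)$ lies in the union of the compact sets $\eta(J_+)$ and $\eta(J_-)$, and it meets both. Being connected, it contains a point $\eta^*<\varepsilon$ common to both. With $\lambda=1+\sigma\eta^*$, we obtain $t_\pm\in J$ such that
$$\hat g_\lambda(Dt_\pm)=0,\qquad\hat k(t_+)\ge0\ge\hat k(t_-).\tag{13}$$

**Step 3: the source.** Choose $\theta_\pm\ge0$ with sum $1$ and $\sum_\pm\theta_\pm\hat k(t_\pm)=0$. For a small $\kappa>0$, independent of $\omega$, let $X$ have density $fv/K$, where
$$v(x)=1+\kappa\sum_\pm\theta_\pm\cos(t_\pm x),\qquad K=1+\kappa\sum_\pm\theta_\pm\hat f(t_\pm).$$
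Then $\mathsf E\rho(X)=0$, so $X$ has strength $1$. Moreover $|v/K-1|\le2\kappa$ and $\log K=e^{-(1+o(1))\Omega}$.

Apply Lemma 1(ii) and (5) at an arbitrary level $D'>0$, with $u=K/f$. We have $\mathsf E\log u(X)=\log K+h$ and
$$\mathsf E\big[u(X)g_{\lambda,D'}(X-y)\big]=\Lambda(\lambda-1)+\kappa\sum_\pm\theta_\pm\hat g_\lambda(D't_\pm)\cos(t_\pm y).$$
Since $\Lambda(\lambda-1)\le1+C\varepsilon^2$, it follows that
$$\phi_X(D')\ge-\log D'+\log K-C\varepsilon^2-\kappa\max_\pm|\hat g_\lambda(D't_\pm)|.\tag{14}$$

**Step 4: time-sharing does not help.** Let $r=D'/D$ and $\ell(r)=r-1-\log r$. Fix $r_0\in(0,1/2)$ with $(1-r_0)^\alpha\tau>\tau'$, and take $\kappa\le r_0^2/8$. Note that $\ell(r)\ge\frac14\min\{(r-1)^2,r_0^2\}$.

If $|r-1|>r_0$, then $\kappa|\hat g_\lambda|\le2\kappa\le\ell(r)$.

If $|r-1|\le r_0$, then $|\hat f'|\le\varepsilon$ between $Dt_\pm$ and $D't_\pm$, for large $\omega$. Because $\alpha>1$, we also have $|\hat g_\lambda'-\hat f'|\le\int|x|\,|g_\lambda-f|\le C\varepsilon$. So (13) gives
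$$|\hat g_\lambda(D't_\pm)|\le C\omega\varepsilon|r-1|\le\ell(r)+C^2\omega^2\varepsilon^2.$$

Substituting in (14), we find for all $D'>0$
$$\phi_X(D')\ge\log\frac1D-\frac{D'-D}D+\log K-C\omega^2\varepsilon^2.$$
The right side is affine in $D'$. By Theorem 1,
$$R_X(D)-\log\frac1D\ge e^{-(1+o(1))\Omega}-C\omega^2e^{-2\tau'\Omega}.$$
This is positive for large $\omega$, since $2\tau'>1$. ∎

### D. Proof of Theorem 4

**Step 1: condition (7).** It holds for $\tau\le1/2$ by (9), and the case $\alpha=1$ of the theorem follows from Theorem 2(a). So let $\alpha<1$ and $\tau>1/2$.

Let $w$ be the one-sided stable density with Laplace transform $e^{-t^\alpha/\alpha}$. It is positive on $(0,\infty)$ and has moments of all positive orders below $\alpha$ [14]. Comparing Fourier transforms gives
$$f(z)=\int_0^\infty\frac{y\,w(y)}{\pi(z^2+y^2)}\,dy,$$
so $\operatorname{Im}f<0$ in the open first quadrant.

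The convergent expansion $f(z)=\sum_{n\ge1}a_nz^{-1-n\alpha}$, with $a_1>0$ [14], continues $f$ to the positive imaginary axis and shows that $f(z)\sim a_1z^{-1-\alpha}$ at infinity. The function $f$ is also continuous at $0$ within the closed quadrant. This follows from $2\pi f(z)=\sum_\pm\int_0^\infty e^{\pm izt-t^\alpha/\alpha}dt$, after rotating the path of the second integral to the negative imaginary axis.

For $t>0$, rotating the path of integration gives
$$\hat f(t)=2\operatorname{Re}\int_0^\infty e^{itx}f(x)\,dx=-2\int_0^\infty e^{-ty}\operatorname{Im}f(iy)\,dy.$$
Hence $-2\operatorname{Im}f(iy)=w(y)>0$. We may thus write $f(iy)=|f(iy)|e^{-i\theta(y)}$ with $0<\theta<\pi$, where $\theta(0+)=0$ and $\theta(\infty)=\pi(1+\alpha)/2<\pi$. Since $f$ has no zero in the closed quadrant, the same rotation applies to $k$ and gives
$$\hat k(t)=\int_0^\infty e^{-ty}\chi(y)w(y)\,dy,\qquad\chi(y)=-\log|f(iy)|-h-\theta(y)\cot\theta(y).$$
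Here $|\chi(y)|\le C\log(2+y)$ and $\int\chi w=\hat k(0)=0$.

The function $\Phi(t)=e^{(2\tau-1)t^\alpha/\alpha}\,\hat k(Dt)$ therefore extends analytically to $\operatorname{Re}t>0$. For any $r>1$, Hölder's inequality gives
$$|\hat k(Dt)|\le C_r\exp\big(-r^{\alpha-1}\tau(\operatorname{Re}t)^\alpha/\alpha\big).$$
As $2\tau-1<\tau$, taking $r$ close to $1$ yields $|\Phi(t)|\le Ce^{-c|t|^\alpha}$ in some sector $|\arg t|\le\beta$. In the same sector $|\Phi(t)|\le C|t|^{3\alpha/4}$ near $0$, because $\int\chi w=0$ and $|e^{-u}-1|\le2|u|^{3\alpha/4}$ for $\operatorname{Re}u\ge0$.

Define $q_1(x)=\pi^{-1}\operatorname{Re}\int_0^\infty e^{it|x|}\Phi(t)\,dt$. Rotating the path to $\arg t=\beta$ gives $|q_1(x)|\le C(1+|x|)^{-1-3\alpha/4}$. Thus $q_1\in L^1$ and $\hat q_1(t)=\Phi(|t|)$, which is the identity in (7). Also $q_1^2/q_0\le C(1+|x|)^{-1-\alpha/2}$ is integrable. So (7) holds.

**Step 2: conclusion.** By Lemma 3 there are $\delta_0\in(0,1)$ and $\gamma>0$, independent of the source, such that $F(\lambda)<0$ for $0<|\lambda-1|\le\delta_0$ and $F(1\pm\delta_0)\le-\gamma$. By concavity, $F(\lambda)<0$ for all $\lambda\ne1$ as soon as $F(1)>-\gamma$.

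Apply Lemma 1(ii) with $\lambda=1$ and $u=\min\{1/f,K\}$. When $X\overset d=Z$, the supremum in that bound is at most $1$, and $\mathsf E\log u(X)>h-\gamma/2$ for a large constant $K$. The function $\log u$ is bounded and continuous. The functions $u(\cdot)f_D(\cdot-y)$, $y\in\mathbb R$, are uniformly bounded and uniformly Lipschitz. The lower bound in Lemma 1(ii) is therefore continuous under weak convergence of the law of $X$, and it exceeds $-\gamma$ in a neighborhood of the law of $Z$. ∎
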